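# Sharp uniform rates for Kaplan–Meier estimation in mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a component of a mixture with known varying concentrations is estimated from right-censored data. Censoring is independent within each component, and its law may depend on the component. On intervals ending before the right endpoint of the component's observations, we find the exact worst-case rate of the modified Kaplan–Meier estimator with unbiased weights whose Euclidean norm tends to zero. We also determine the minimax uniform risk on a bounded interval, up to absolute constants, for all concentrations, sample sizes, and censoring levels. One estimator attains it without knowing the censoring level. The same estimator has the minimax rate on the whole half-line over classes with heavy polynomial censoring.

## 1. Introduction

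In many survival studies the population to which a subject belongs is known only through its probabilities. Ryzhov [15] and Wang, Garcia, and Ma [16] constructed estimators for such censored mixtures. Maĭboroda and Khizanov [13] substituted weighted empirical distributions into the product-integral of Gill and Johansen [9]. Let $a_n\ge 1$ be the largest absolute value of their weight coefficients. For unbiased weights, and away from the right endpoint of the observations, they proved an almost sure uniform bound of order $a_n^3\sqrt{\ln n/n}$, provided that $a_n^2\sqrt{\ln n/n}\to0$. Maĭboroda [12] later proved asymptotic normality in the uniform norm, so the order $n^{-1/2}$ for well-conditioned concentrations is known.

We replace both powers of $a_n$ by the first power of the *quadratic mean* of the coefficients, and we find the best universal constant. This follows from a finite-sample inequality that also allows biased weights. We then determine the accuracy attainable by any estimator, as a function of the concentrations and the amount of censoring.

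The closest exponential inequalities are those of Bitouzé, Laurent, and Massart [4] for homogeneous samples, whose normalization by the censoring survival function we adopt, and those of Dabrowska [7] and Bladt et al. [5] for kernel weights and for equally weighted heterogeneous samples. In our problem the weights are signed, and the sum of their absolute values may grow without bound. We handle this by a forward–backward martingale decomposition, an idea due to Lyons and Zheng [11] in the theory of Markov processes.

Whole-line rates for homogeneous samples were obtained by Chen and Lo [6]. Without censoring, minimax problems for ill-conditioned mixtures were studied by Autin and Pouet [2] for densities, and in [17] for a pointwise contrast of two components. The latter paper also observes that unbiased weights need not be minimax. The duality between linear estimators and two-point lower bounds that we use comes from Donoho [8] and Juditsky and Nemirovski [10].

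The results are stated in Section 2. Section 3 collects the tools, and Sections 4 and 5 contain the proofs. Two examples are worked out in Section 6.

## 2. Setting of the problem

There are $n$ independent subjects. Subject $j$ belongs to component $m\in\{1,\dots,M\}$ with known probability $w_j^m$. Given the component $m$, its lifetime $\xi_j$ and censor $c_j$ are independent, with unknown distributions $F_m$ and $G_m$ on $[0,\infty)$. Atoms are allowed. We observe
$$\zeta_j=(X_j,\delta_j),\qquad X_j=\min(\xi_j,c_j),\quad \delta_j=\mathbb 1\{\xi_j\le c_j\}.$$

Fix a component $k$ whose concentrations are not all zero. Write $F=F_k$, $G=G_k$, $\bar F=1-F$, $\bar G=1-G$, and
$$Y(t)=\bar F(t-)\bar G(t-),\qquad N(t)=\int_{[0,t]}\bar G(s-)\,dF(s),\qquad \tau=\sup\{t:\bar F(t)\bar G(t)>0\}.$$
Put $\|f\|_T=\sup_{0\le t\le T}|f(t)|$. For nonrandom weights $b=(b_1,\dots,b_n)\ne0$, the estimator of [13] is
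$$\hat F(t)=1-\prod_{s\le t}\Big(1-\frac{\Delta\hat N(s)}{\hat Y(s)}\Big),\tag{1}$$
where
$$\hat N(t)=\sum_jb_j\mathbb 1\{X_j\le t,\delta_j=1\},\qquad \hat Y(t)=\sum_jb_j\mathbb 1\{X_j\ge t\}.$$
A factor with zero denominator is taken to be $1$. The coefficients of [13] are $nb_j$, so $a_n=n\max_j|b_j|$. Put
$$r_m(b)=\sum_jb_jw_j^m,\qquad v=\Big(\sum_jb_j^2\Big)^{1/2},\qquad \beta=\sum_m|r_m(b)-\mathbb 1\{m=k\}|.$$
The weights are *unbiased* if $\beta=0$. Let $W=(w_j^m)$ and $\Gamma_n=W^\top W/n$. If $\Gamma_n$ is invertible, the standard weights $n^{-1}W\Gamma_n^{-1}e_k$ are unbiased and have $v^2=(\Gamma_n^{-1})_{kk}/n$.

In asymptotic statements $M$, $F_m$, and $G_m$ are fixed, while concentrations and weights depend on $n$. Samples of different sizes may be arbitrarily dependent.

**Theorem 2.1.** *Let $T,x>0$, $\sigma=\bar F(T)\bar G(T-)$, and $\varepsilon=\beta+(x+12)v$. If $\varepsilon\le\sigma/50$, then*
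$$\mathsf P\Big(\sup_{t\le T}\bar G(t-)|\hat F(t)-F(t)|>\varepsilon+\frac{50\varepsilon^2}{\sigma}\Big)\le6e^{-2x^2}.$$

**Corollary 2.1.** *Let $0<T<\tau$ and let the weights be unbiased. If $v_n\to0$, then $\|\hat F-F\|_T=O_{\mathsf P}(v_n)$. If $v_n\sqrt{\ln n}\to0$, then almost surely*
$$\limsup_{n\to\infty}\frac{\sup_{t\le T}\bar G(t-)|\hat F(t)-F(t)|}{v_n\sqrt{\ln n}}\le\frac1{\sqrt2}.\tag{2}$$

For the first claim take $x$ fixed and large. For the second take $x=c\sqrt{\ln n}$ with $c>1/\sqrt2$ and use the Borel–Cantelli lemma. Since $v_n\le a_n/\sqrt n$, the corollary contains Theorem 2.1 of [13].

Both claims are sharp. Let all $F_m$ equal $F$, let $F(T)=1/2$, and let there be no censoring on $[0,T]$. If $v_n\to0$, then $\hat Y>0$ on $[0,T]$ with probability tending to one. The product (1) then telescopes to give $\hat F(T)-F(T)=\frac12\sum_j\pm b_j$, with independent fair signs. By the Paley–Zygmund inequality, this sum has modulus at least $v_n/4$ with probability at least $3/16$. Thus the order $v_n$ is exact for *every* such sequence of weights.

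If moreover $M=1$ and $b_j=1/n$, binomial tail estimates show that the error exceeds $cv_n\sqrt{\ln n}$ with probability $n^{-2c^2+o(1)}$. Hence equality holds in (2) when the samples of different sizes are independent.

We now consider arbitrary estimators. For $0<y\le1$ put $\pi_j(y)=1-(1-y)w_j^k$ and
$$\omega(y)=\min_{b:\,r_k(b)=1}\Big\{\Big(\sum_jb_j^2\pi_j(y)\Big)^{1/2}+\sum_{m\ne k}|r_m(b)|\Big\},\qquad \rho(y)=\min\Big\{1,\frac{\omega(y)}y\Big\}.\tag{3}$$
This convex problem involves only the concentrations. Since $\pi_j(y)$ is nondecreasing and $\pi_j(y)/y$ is nonincreasing,
$$\omega(y)\ \text{is nondecreasing},\qquad \omega(y)/\sqrt y\ \text{is nonincreasing}.\tag{4}$$
In particular, $\omega$ is continuous. Also $\omega(y)\ge\sqrt{y/n}$, because $\pi_j(y)\ge y$ and $1=r_k(b)\le v\sqrt n$.

Our second estimator changes its weights as the tail probability decreases. Put $y_0=1$ and write $\omega_i=\omega(y_i)$. If $\omega_i<y_i$ and the equation $\omega(y)=\omega_i/2$ has a root, let $y_{i+1}$ be its largest root. Otherwise put $I=i$, $y_{I+1}=0$, and stop. By (4), for $i<I$,
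$$y_{i+1}\le y_i/4,\qquad \omega_{i+1}/y_{i+1}\ge2\omega_i/y_i,\tag{5}$$
so the procedure terminates. Let $b^{(i)}$ be a minimizer in (3) at $y_i$. For $d\in\{0,1\}$ define
$$\hat H_i^d(t)=\sum_jb_j^{(i)}\mathbb 1\{X_j\ge t,\delta_j=d\},$$
$$\tilde H^d(t)=\sup_{s\ge t}\ \max_{0\le i\le I}\ \min\{\hat H_i^d(s),y_i\}\,\mathbb 1\{\hat H_i^d(s)>y_{i+1}/2\}.\tag{6}$$
Each $\tilde H^d$ is a nonincreasing left-continuous step function that vanishes for large $t$. Define $\tilde F$ by (1), with $\hat Y,\hat N$ replaced by
$$\tilde Y=\tilde H^0+\tilde H^1,\qquad \tilde N(t)=\tilde H^1(0)-\tilde H^1(t+),\qquad \tilde N(0-)=0.$$
Then $\tilde F$ is nondecreasing, takes values in $[0,1]$, and depends only on the data and the concentrations.

**Theorem 2.2.** *Let $T>0$ and $g=\bar G(T-)>0$. Whatever the remaining distributions are,*
$$\mathsf E\|\tilde F-F\|_T\le2^{11}\rho(g).$$
*Conversely, for every such $G$ and every estimator $\check F$, even one that uses $G$, there exist $F_1,\dots,F_M$ and $G_m$, $m\ne k$, for which*
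$$\mathsf E|\check F(T)-F(T)|\ge\rho(g)/12 .$$

For the whole half-line, let $\mathcal P_\gamma$, $\gamma>0$, be the class of models in which $\bar G(t-)\ge\bar F(t-)^\gamma$ for all $t$. The other components are unrestricted. Put $\theta=1/(1+\gamma)$ and $y_*=\max\{y\le1:\omega(y)\ge y\}$.

**Theorem 2.3.** *For every $\gamma>0$,*
$$\frac1{12}\sup_{0<y\le1}y^\theta\rho(y)\le\inf_{\check F}\sup_{\mathcal P_\gamma}\mathsf E\|\check F-F\|_\infty\le\sup_{\mathcal P_\gamma}\mathsf E\|\tilde F-F\|_\infty\le2^{12}\int_0^1y^{\theta-1}\rho(y)\,dy .$$
*If $\gamma>1$, all four quantities are of order $y_*^\theta$, with constants depending only on $\gamma$. If $\max_jw_j^k\le1-\alpha$ for some $\alpha>0$, the same holds for every $\gamma>0$, with constants depending on $\gamma$ and $\alpha$.*

**Corollary 2.2.** *Fix $T>0$. Estimators with $\|\check F-F\|_T\to0$ in probability in every model with $T<\tau$ exist if and only if $\omega(1)\to0$ as $n\to\infty$. In that case (1) with the weights $b^{(0)}$ has this property. Such estimators exist for all $M$ components if and only if $n\lambda_{\min}(\Gamma_n)\to\infty$, and then the standard weights suffice.*

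## 3. Auxiliary results

We use McDiarmid's inequality [14]: if a function $V$ of the independent $\zeta_j$ changes by at most $|b_j|$ when $\zeta_j$ is changed, then $\mathsf P(V>\mathsf EV+xv)\le e^{-2x^2}$.

**Lemma 3.1.** *Let $(B_t)$ be a nested family of sets, each the product of an interval and a subset of $\{0,1\}$, and let $B$ be their union. Then*
$$\mathsf E\sup_t\Big|\sum_jb_j\big(\mathbb 1\{\zeta_j\in B_t\}-\mathsf P(\zeta_j\in B_t)\big)\Big|\le4\Big(\sum_jb_j^2\,\mathsf P(\zeta_j\in B)\Big)^{1/2}.$$

*Proof.* By symmetrization, the left side is at most $2\mathsf E\sup_t|\sum_j\pm b_j\mathbb 1\{\zeta_j\in B_t\}|$, with independent fair signs. Given the data, these are partial sums of independent centered variables. Apply Doob's $L^2$ inequality and then Jensen's inequality. ∎

The next lemma removes the total variation of $\hat N$ from the estimates.

**Lemma 3.2.** *Let the $X_j$ have continuous distributions. Let $\varphi(s,z)$ be a Borel function on $[0,T]\times\mathbb R$, bounded by $A>0$ in absolute value and $L$-Lipschitz in $z$. With probability at least $1-4e^{-2x^2}$,*
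$$\sup_{t\le T}\Big|\int_{(0,t]}\varphi(s,\hat Y(s))\,d(\hat N-\mathsf E\hat N)(s)\Big|\le9Avx+Lv^2 .$$

*Proof.* Put $N_j(t)=\mathbb 1\{X_j\le t,\delta_j=1\}$, $\nu_j=\mathsf EN_j$, and $S_j(s)=\mathsf P(X_j\ge s)$. Almost surely the $X_j$ are positive and distinct. In the filtration generated by the observations up to time $t$, the process $N_j$ has the continuous compensator
$$K_j(t)=\int_0^t\mathbb 1\{X_j\ge s\}\frac{d\nu_j(s)}{S_j(s)};$$
see [1, Chapter II].

Let $f(s)$ be a Borel function of $s$ and of the indicators $\mathbb 1\{X_i\ge s\}$, with $|f|\le A$. Then $h_j=b_jfS_j$ is predictable. Consider
$$J(t)=\sum_j\int_{(0,t]}h_j\,d(N_j-K_j)=\sum_jb_j\int_{(0,t]}f\,\big(S_j\,dN_j-\mathbb 1\{X_j\ge s\}\,d\nu_j\big).$$
Both $\sum_j\int h_j^2\,dN_j$ and $\sum_j\int h_j^2\,dK_j$ are at most $A^2v^2$. For real $\lambda$ put $u_j=\lambda h_j-\lambda^2h_j^2/2$. The stochastic exponential
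$$\exp\Big(\sum_j\int_{(0,t]}u_j\,dN_j-\sum_j\int_0^t(e^{u_j}-1)\,dK_j\Big)$$
is a nonnegative supermartingale starting at $1$. Since $e^{u-u^2/2}\le1+u+u^2/2$ for all real $u$, it dominates $\exp(\lambda J(t)-\lambda^2A^2v^2)$ (compare [3]). The maximal inequality with $\lambda=\pm3x/(2Av)$ gives
$$\mathsf P\big(\sup_t|J(t)|>3Avx\big)\le2e^{-9x^2/4}\le2e^{-2x^2}.\tag{7}$$
We use this with $f(s)=\varphi(s,\hat Y(s))\mathbb 1\{s\le T\}$.

Next apply (7) to the reversed sample $(1/X_j,\delta_j)$. Since $\hat Y(s+)$ is a function of the indicators $\mathbb 1\{X_i\le s\}$, the same bound holds for
$$J^*(t)=\sum_jb_j\int_{[t,T]}\varphi(s,\hat Y(s+))\big((1-S_j)\,dN_j-\mathbb 1\{X_j\le s\}\,d\nu_j\big),\qquad t>0.$$
Because $\nu_j$ is continuous,
$$dN_j-d\nu_j=\big(S_j\,dN_j-\mathbb 1\{X_j\ge s\}\,d\nu_j\big)+\big((1-S_j)\,dN_j-\mathbb 1\{X_j\le s\}\,d\nu_j\big).$$
Thus the integral in the lemma equals $J(t)+J^*(0+)-J^*(t+)$ plus
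$$\sum_jb_j\int_{(0,t]}\big[\varphi(s,\hat Y(s))-\varphi(s,\hat Y(s+))\big](1-S_j)\,dN_j .$$
As $\hat Y(X_j)-\hat Y(X_j+)=b_j$, the last sum has modulus at most $Lv^2$. ∎

The last lemma of this section is deterministic. Let $H^d(t)$ be the probability of $\{X\ge t,\delta=d\}$ in component $k$, and put
$$R(y)=\sup\{|\tilde H^d(t)-H^d(t)|:\ d\in\{0,1\},\ t\ge0,\ H^d(t)\le y\},\qquad y>0.$$
This function is nondecreasing, and it is constant for $y\ge1$.

**Lemma 3.3.** *Let $\chi$ be a positive nondecreasing function on $(0,\infty)$ such that $Y(s)\le\chi(\bar G(s-))$ whenever $\bar G(s-)>0$. If $\bar G(t-)\ge g>0$, then*
$$|\tilde F(t)-F(t)|\le4\int_g^\infty R(\chi(z))\,\frac{dz}{z^2}.$$

*Proof.* Denote the integral by $\mathcal J$, and let
$$q(s)=\prod_{s<u\le t}\big(1-\Delta\tilde N(u)/\tilde Y(u)\big).$$
Then $q$ is nondecreasing, $q(0-)=1-\tilde F(t)\ge0$, $q(t)=1$, and $\tilde Y\,dq=q\,d\tilde N$. Integration by parts for $\bar Fq$ gives a form of Duhamel's equation [9]:
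$$\tilde F(t)-F(t)=\int_{[0,t]}\frac{Y(s)-\tilde Y(s)}{\bar G(s-)}\,dq(s)+\int_{[0,t]}\frac{q(s)}{\bar G(s-)}\,d(\tilde N-N)(s).$$
By monotonicity, $R(\chi(z))/z\le\mathcal J$ for $z\ge g$. Since $H^d\le Y$, the first integral has modulus at most $2\mathcal J$.

The second integrand is nondecreasing, with values in $[0,1/g]$. The set where it exceeds $u>0$ is either empty or an interval with right endpoint $t$. On that interval $\bar G(s-)<1/u$, so $H^1\le\chi(1/u)$ there and to its right. Its $(\tilde N-N)$-measure therefore has modulus at most $2R(\chi(1/u))$. Integration over $0<u<1/g$ gives $2\mathcal J$. ∎

## 4. Proof of Theorem 2.1

Assume first that all $F_m$ and $G_m$ are continuous. Then $Y\ge\sigma$ on $[0,T]$. Put
$$\Lambda=-\ln\bar F,\qquad U=\hat Y-Y,\qquad D=\hat N-N,\qquad C(t)=\int_0^t\frac{d\Lambda}{Y}.$$
We have $dN=Y\,d\Lambda$. Since $dC=dF/(\bar F^2\bar G)$,
$$0\le C(t)-C(s)\le\frac1{Y(t)}-\frac1{Y(s)}\quad(s\le t),\qquad Y(t)C(t)\le1.\tag{8}$$
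If $Q$ is right-continuous, has bounded variation, and $Q(0)=0$, integration by parts gives
$$Y(t)\Big|\int_0^t\frac{dQ}{Y}\Big|\le2\|Q\|_T,\qquad t\le T.\tag{9}$$

*Step 1: the linear term.* Define
$$\ell(t)=\int_0^t\frac{d\hat N-\hat Y\,d\Lambda}{Y}=\int_0^t\frac{dD-U\,d\Lambda}{Y}.$$
Then $Y(t)\ell(t)=\sum_jb_j\psi_t(\zeta_j)$, where
$$\psi_t(s,d)=Y(t)\Big(\frac{d\,\mathbb 1\{s\le t\}}{Y(s\wedge t)}-C(s\wedge t)\Big).$$
By (8), $\psi_t$ takes values in $[-Y(t)C(t),\,1-Y(t)C(t)]$. This interval has length one and lies in $[-1,1]$. The mean of $\psi_t$ in component $k$ is zero, so $|\mathsf EY(t)\ell(t)|\le\beta$. By (8), (9), and Lemma 3.1,
$$\mathsf E\|Y\ell\|_T\le\beta+2\mathsf E\|\hat N-\mathsf E\hat N\|_T+\mathsf E\|\hat Y-\mathsf E\hat Y\|_T\le\beta+12v.$$
Likewise $\mathsf E\|U\|_T\le\beta+4v$. By McDiarmid's inequality, with probability at least $1-2e^{-2x^2}$,
$$\|Y\ell\|_T\le\varepsilon,\qquad\|U\|_T\le\varepsilon.\tag{10}$$

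*Step 2: the remainder.* Let $[u]$ denote the point of $[-\varepsilon,\varepsilon]$ nearest to $u$. Put
$$\varphi(s,z)=\frac{[z-Y(s)]}{Y(s)+[z-Y(s)]},\qquad Q(t)=\int_0^t\varphi(s,\hat Y(s))\,dD(s).$$
Lemma 3.2 applies with $A=2\varepsilon/\sigma$ and $L=4/\sigma$. The total variation of $\mathsf E\hat N-N$ is at most $\beta$. Hence, with probability at least $1-4e^{-2x^2}$,
$$\|Q\|_T\le(18\varepsilon vx+4v^2+2\varepsilon\beta)/\sigma\le18\varepsilon^2/\sigma.\tag{11}$$

Suppose that (10) and (11) hold. Then $\hat Y\ge Y/2>0$ and $\varphi(s,\hat Y(s))=U(s)/\hat Y(s)$ on $[0,T]$. For $\hat\Lambda(t)=\int_0^td\hat N/\hat Y$ we have the identity
$$\hat\Lambda(t)-\Lambda(t)-\ell(t)=-\int_0^t\frac{dQ}{Y}+\int_0^t\frac{U^2}{\hat Y}\,dC.$$
By (8) and (9),
$$\|Y(\hat\Lambda-\Lambda-\ell)\|_T\le38\varepsilon^2/\sigma.$$

*Step 3: the product.* The jumps of $\hat\Lambda$ on $[0,t]$ have moduli at most $2|b_j|/Y(t)\le1/2$. Since $|\ln(1-u)+u|\le u^2$ for $|u|\le1/2$,
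$$Y(t)\,|\ln(1-\hat F(t))+\hat\Lambda(t)|\le4v^2/\sigma\le\varepsilon^2/\sigma.$$
Thus $\Theta=\ln\bar F-\ln(1-\hat F)$ satisfies $\|Y\Theta\|_T\le\varepsilon+39\varepsilon^2/\sigma\le2\varepsilon$. In particular $|\Theta|\le1$. Therefore, on $[0,T]$,
$$\bar G|\hat F-F|=Y|1-e^{-\Theta}|\le Y|\Theta|+Y\Theta^2\le\varepsilon+43\varepsilon^2/\sigma.$$

*Step 4: atoms.* We use the familiar device of spreading atoms over intervals. Choose summable numbers $\alpha(s)>0$ on the countable set of atoms of all $F_m,G_m$, and put $\alpha(s)=0$ elsewhere. Let $\kappa(t)=t+2\sum_{s<t}\alpha(s)$ and
$$\xi_j'=\kappa(\xi_j)+\alpha(\xi_j)\eta_j,\qquad c_j'=\kappa(c_j)+\alpha(c_j)(1+\eta_j'),$$
where the $\eta_j,\eta'_j$ are additional independent uniform variables on $(0,1)$.

The new model has continuous distributions and, almost surely, the same indicators $\delta_j$. For $t'=\kappa(t)+\alpha(t)$ we have $F'(t')=F(t)$ and $\bar G'(t')=\bar G(t-)$. So $\sigma$ is unchanged when $T$ is replaced by $T'$.

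On the event (10) for the new model, all denominators on $[0,T']$ are positive. The factors of (1) that come from deaths originally tied at $s\le T$ then telescope to $1-\Delta\hat N(s)/\hat Y(s)$. Hence $\hat F'(t')=\hat F(t)$ for $t\le T$, and the continuous case gives the theorem. ∎

## 5. Proofs of Theorems 2.2 and 2.3

For $0\le i\le I$ and $0<y\le1$ put
$$e_i=\sup\{|\hat H_i^d(t)-H^d(t)|:\ d\in\{0,1\},\ t\ge0,\ H^d(t)\le y_i\},$$
$$Z(y)=\sum_{i=0}^I\frac{e_i}{\max(y,y_{i+1})},\qquad Z_*(y)=\min\{1,4Z(y)\}.$$

**Lemma 5.1.** *We have $\mathsf EZ_*(y)\le256\rho(y)$. Moreover, if $Z(u)\le1/4$, then*
$$R(y)\le2\sum_ie_i\mathbb 1\{y_{i+1}<4y\}\qquad\text{for all }y\ge u.\tag{12}$$

*Proof.* A set of probability at most $y_i$ in component $k$ has probability at most $\pi_j(y_i)$ for subject $j$. The bias of $\hat H_i^d$ is at most $\sum_{m\ne k}|r_m(b^{(i)})|$. Lemma 3.1, applied for $d=0$ and $d=1$, therefore gives $\mathsf Ee_i\le8\omega_i$.

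The first claim is trivial if $\omega(y)\ge y$. Otherwise choose $l$ with $y_{l+1}<y\le y_l$. By (4), $\omega_l/y_l\le\omega(y)/y<1$. The construction of the levels and the continuity of $\omega$ then imply $\omega_l\le2\omega(y)$, also when $l=I$. Using (5),
$$\sum_{i\ge l}\frac{\omega_i}{y}\le\frac{4\omega(y)}y,\qquad \sum_{i<l}\frac{\omega_i}{y_{i+1}}=2\sum_{i<l}\frac{\omega_{i+1}}{y_{i+1}}\le\frac{4\omega_l}{y_l}\le\frac{4\omega(y)}y.$$
Thus $\mathsf EZ(y)\le64\omega(y)/y$, which proves the first claim.

For (12), let $e$ be the sum on its right side, and suppose $p=H^d(s)\le y$. Consider the $i$th term of the maximum in (6).

- If $y_{i+1}\ge4y$, then $Z(u)\le1/4$ gives $e_i\le y_{i+1}/4$. So $\hat H_i^d(s)\le p+e_i\le y_{i+1}/2$, and the term vanishes.
- If $y_{i+1}<4y$, the term is at most $p+e_i\le p+e$. This follows from the definition of $e_i$ when $p\le y_i$, and from the truncation at $y_i$ otherwise.

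Since $H^d$ is nonincreasing, $\tilde H^d(t)\le H^d(t)+e$ whenever $H^d(t)\le y$.

For the opposite bound we may assume $p>0$. Choose $i$ with $y_{i+1}<p\le y_i$, so that $e_i\le e$. If $\hat H_i^d(s)>y_{i+1}/2$, the $i$th term is at least $p-e_i$. Otherwise $e_i\ge p/2$. In both cases $\tilde H^d(s)\ge p-2e$. ∎

For the lower bounds, fix $T>0$, a law $G$ with $g=\bar G(T-)>0$, and $a\in(0,1]$. For $p\in[0,1]^M$ define a model $\mathsf P_p$ as follows.

- $F_k$ has masses $1-a$, $ap_k$, $a(1-p_k)$ at $0$, $T$, $T+1$, and $G_k=G$.
- For $m\ne k$, $F_m$ has masses $p_m$, $1-p_m$ at $T$, $T+1$, and $G_m$ is $G$ conditioned on $[T,\infty)$.

For an estimator $\check F$ write $\mathcal R(p)=\mathsf E_p|\check F(T)-F(T)|$.

**Lemma 5.2.** *There is $z\in[-1/3,1/3]^M$ such that, for every estimator and every $p\in[1/3,2/3]^M$,*
$$\mathcal R(p)+\mathcal R(p+z)\ge a\rho(ag)/6.$$

*Proof.* Put $y=ag$ and $\pi_j=\pi_j(y)$, and let $w^m$ be the columns of $W$. The objective in (3), as a function of $b\in\mathbb R^n$, is the support function of the compact convex set
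$$\Big\{h-\sum_{m\ne k}u_mw^m:\ \sum_jh_j^2/\pi_j\le1,\ |u_m|\le1\Big\}.$$
By homogeneity it dominates $\omega(y)r_k(b)$. Hence $\omega(y)w^k$ belongs to this set. Multiplying the resulting representation by $\min\{1,y/\omega(y)\}$, we obtain $u\in\mathbb R^M$ with
$$u_k=y\rho(y),\qquad|u_m|\le1\quad(m\ne k),\qquad\sum_j(Wu)_j^2/\pi_j\le1.$$
Take $z_k=\rho(y)/3$ and $z_m=u_m/3$ for $m\ne k$.

The law of $\zeta_j$ restricted to $\{X_j<T\}$ does not depend on $p$, and $\mathsf P_p(X_j\ge T)=\pi_j$. The point $(T,1)$ has probability
$$\mu_j=yw_j^kp_k+\sum_{m\ne k}w_j^mp_m\in[\pi_j/3,\,2\pi_j/3].$$
The remaining mass $\pi_j-\mu_j$ has a conditional law that is the same for all components and does not depend on $p$.

Passing from $p$ to $p+z$ changes $\mu_j$ by $(Wu)_j/3$. The Kullback–Leibler divergence is additive over subjects and is bounded by the $\chi^2$ divergence, so
$$\mathrm{KL}(\mathsf P_{p+z}\,\|\,\mathsf P_p)\le\sum_j\frac{(Wu)_j^2}9\Big(\frac1{\mu_j}+\frac1{\pi_j-\mu_j}\Big)\le\frac12.$$
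By Pinsker's inequality, the two laws of the sample have common mass at least $1/2$. The two values of $F(T)$ differ by $a\rho(y)/3$. Integrating the triangle inequality over the common mass proves the lemma. ∎

*Proof of Theorem 2.2.* If $Z(g)\le1/4$, then Lemma 3.3 with $\chi(z)=z$ and (12) give
$$\|\tilde F-F\|_T\le8\sum_i\frac{e_i}{\max(g,y_{i+1}/4)}\le32Z(g).$$
The error never exceeds $1$, so it is always at most $8Z_*(g)$. The upper bound follows from Lemma 5.1. The lower bound is Lemma 5.2 with $a=1$. ∎

*Proof of Theorem 2.3.* Given $y$, apply Lemma 5.2 with $T=1$, $a=y^\theta$, and $G$ having masses $1-a^\gamma$ and $a^\gamma$ at $0$ and $2$. All these models lie in $\mathcal P_\gamma$, and $ag=y$. This proves the lower bound.

In $\mathcal P_\gamma$, Lemma 3.3 applies with $\chi(z)=z^{1/(1-\theta)}$. Suppose $Z(u)\le1/4$ for some $u\in(0,1]$. Put $g=u^{1-\theta}$ and $T=\max\{t:\bar G(t-)\ge g\}$. Then $\bar F(T)\le g^{1/\gamma}=u^\theta$, and monotonicity gives
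$$\|\tilde F-F\|_\infty\le u^\theta+\|\tilde F-F\|_T.$$
By (12), $R(y)\le8yZ(y)=2yZ_*(y)$ for $u\le y\le1$. The substitution $y=\chi(z)$ now yields
$$\|\tilde F-F\|_\infty\le u^\theta+4(1-\theta)\int_u^\infty R(y)y^{\theta-2}dy\le u^\theta+8\int_u^1Z_*(y)y^{\theta-1}dy+8Z_*(1).$$
Let $u$ decrease to $u_0=\inf\{u:Z(u)\le1/4\}$. Since $Z_*$ is nonincreasing and equals $1$ on $(0,u_0)$,
$$\|\tilde F-F\|_\infty\le16\int_0^1Z_*(y)y^{\theta-1}dy.$$
This is trivially true also when no such $u$ exists. Taking expectations proves the upper bound.

Finally, $\rho=1$ on $(0,y_*]$. For $y_*<y\le1$, (4) gives $\rho(y)\le(y_*/y)^{1/2}$. So the integral in the theorem is $O(y_*^\theta)$ when $\theta<1/2$, that is, when $\gamma>1$. If $\max_jw_j^k\le1-\alpha$, then $\alpha\le\pi_j\le1$. In that case $\rho(y)\le y_*/(y\sqrt\alpha)$ for $y>y_*$, which suffices for every $\theta<1$. ∎

*Proof of Corollary 2.2.* The weights $b^{(0)}$ have $v+\beta=\omega(1)$, so sufficiency follows from Theorem 2.1.

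Conversely, take consistent estimators and truncate them to $[0,1]$. Use Lemma 5.2 with $a=1$ and $G$ concentrated at $T+1$. Then $\mathcal R(p)\to0$ whenever $p_k<1$. Integration over $p\in[1/3,2/3]^M$ and dominated convergence give
$$3^{-M}\rho(1)/6\le2\int_{[0,1]^M}\mathcal R(p)\,dp\to0.$$

For the last assertion put $\lambda=n\lambda_{\min}(\Gamma_n)$. If $\lambda>0$, the standard weights have $v^2\le1/\lambda$ for every component, which proves sufficiency. For necessity, normalize an eigenvector $u$ for the smallest eigenvalue so that $u_k=\max_m|u_m|=1$ for some $k$. Then $|Wu|^2\le M\lambda$. Whenever $r_k(b)=1$,
$$1=b^\top Wu-\sum_{m\ne k}u_mr_m(b)\le\max\{1,\sqrt{M\lambda}\}\,(v+\beta).$$
If $\omega(1)\to0$ for each of the $M$ components, it follows that $\lambda\to\infty$. ∎

## 6. Examples

*Almost equal concentrations.* Let $M=2$, let $n$ be even, and let $w_j^1=1/2+(-1)^jh_n$ with $0<h_n\le1/2$. The standard weights for $k=1$ satisfy $nb_j=1+(-1)^j/(2h_n)$, and $\lambda_{\min}(\Gamma_n)=2h_n^2$. The bound of [13] tends to zero only when $h_n\gg(\ln n/n)^{1/6}$. Corollary 2.1 gives strong consistency for $h_n\gg(\ln n/n)^{1/2}$ and consistency in probability for $h_n\gg n^{-1/2}$. By Corollary 2.2, the last condition is necessary for consistent estimation of both components.

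*Linear concentrations.* Let $M=2$, $k=1$, $n\ge2$, and $w_j^1=j/n$, as in the simulations of [13]. For $1/n\le y\le1$,
$$S:=\sum_j1/\pi_j(y)\asymp n\ln(e/y).$$
The Cauchy–Schwarz inequality gives $\omega(y)\ge S^{-1/2}$.

If $S\ge4n$, take $b_j=(1/\pi_j(y)-\mu)/(S-\mu n)$, with $\mu$ chosen so that $r_2(b)=0$. Then $0\le\mu\le2$ and $r_1(b)=1$, so
$$\omega(y)\le\frac{\sqrt{S+4n}}{S-2n}\le\sqrt{8/S}.$$
If $S<4n$, the standard weights give $\omega(y)=O(n^{-1/2})$. In both cases $\omega(y)\asymp(n\ln(e/y))^{-1/2}$.

Thus, for $g\ge1/n$, the minimax risk on $[0,T]$ has order
$$\min\Big\{1,\frac1{g\sqrt{n\ln(e/g)}}\Big\}.$$
The two bounds of Theorem 2.3 match for every $\gamma>0$ and give the whole-line rate $(n\ln n)^{-\theta/2}$. For a homogeneous sample, by contrast, $\omega(y)=\sqrt{y/n}$. The corresponding rates are then $\min\{1,(ng)^{-1/2}\}$ and, for $\gamma\ne1$, $n^{-\min(\theta,1/2)}$.

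## 7. Concluding remarks

Away from the right endpoint, the error of the modified Kaplan–Meier estimator is controlled by the Euclidean norm and the bias of its weights. The best accuracy attainable under heavier censoring is described by the function $\omega$.

The constants in Theorems 2.2 and 2.3 have not been optimized. For $\gamma\le1$ and unrestricted concentrations, the bounds of Theorem 2.3 need not match, although they differ by a factor of at most $O(\ln n)$ because $y_*\ge1/n$. The lower bounds use censoring laws that differ between components, so the submodel with a common censoring law is not settled here.

## Bibliography

1. P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding, *Statistical Models Based on Counting Processes*, Springer, 1993.
2. F. Autin and C. Pouet, *Minimax rates over Besov spaces in ill-conditioned mixture-models with varying mixing-weights*, J. Statist. Plann. Inference 146 (2014), 20–30.
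3. M. T. Barlow, S. D. Jacka, and M. Yor, *Inequalities for a pair of processes stopped at a random time*, Proc. London Math. Soc. 52 (1986), 142–172.
4. D. Bitouzé, B. Laurent, and P. Massart, *A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator*, Ann. Inst. H. Poincaré Probab. Statist. 35 (1999), 735–763.
5. M. Bladt, A. Henzi, B. van den Heuvel, and J. Ziegel, *Survival isotonic distributional regression*, arXiv:2608.02914 (2026).
6. K. Chen and S.-H. Lo, *On the rate of uniform convergence of the product-limit estimator: strong and weak laws*, Ann. Statist. 25 (1997), 1050–1087.
7. D. M. Dabrowska, *Uniform consistency of the kernel conditional Kaplan–Meier estimate*, Ann. Statist. 17 (1989), 1157–1167.
8. D. L. Donoho, *Statistical estimation and optimal recovery*, Ann. Statist. 22 (1994), 238–270.
9. R. D. Gill and S. Johansen, *A survey of product-integration with a view toward application in survival analysis*, Ann. Statist. 18 (1990), 1501–1555.
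10. A. Juditsky and A. Nemirovski, *Nonparametric estimation by convex programming*, Ann. Statist. 37 (2009), 2278–2300.
11. T. J. Lyons and W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque 157–158 (1988), 249–271.
12. R. E. Maĭboroda, *Asymptotic normality of Kaplan–Meier estimators for mixtures with varying concentrations*, Theory Probab. Math. Statist. 96 (2018), 133–144.
13. R. E. Maĭboroda and V. G. Khizanov, *A modified Kaplan–Meier estimator for a model of mixtures with varying concentrations*, Theory Probab. Math. Statist. 92 (2016), 109–116.
14. C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, Cambridge University Press, 1989, 148–188.
15. A. Yu. Ryzhov, *Estimates of distributions of components in a mixture from censoring data*, Theory Probab. Math. Statist. 69 (2004), 167–174.
16. Y. Wang, T. P. Garcia, and Y. Ma, *Nonparametric estimation for censored mixture data with application to the Cooperative Huntington's Observational Research Trial*, J. Amer. Statist. Assoc. 107 (2012), 1324–1338.
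17. *Separating two baselines in generated distributions by varying the generator mass*, arXiv:2612.13212 (2026).
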